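\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\title{The Optimal Label Complexity of\\ Semi-supervised Learning with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-training uses unlabeled data to favor classifiers whose decision boundary avoids the inputs. Labels are then needed only to choose among such classifiers. This work determines how many of them there can be. For every subgaussian distribution in $\R^p$, we show that a well-separated family of linear predictors with margin $\gamma$ has at most $\exp(O(\gamma^{-2}\log(1+p\gamma^2)))$ members. The Boolean cube attains this bound, up to the constant in the exponent, across all dimensions and margins. It follows that, at fixed accuracy and under a standard anti-concentration condition on the target, the minimax number of labels in semi-supervised learning is $\Theta(\gamma^{-2}\log(1+p\gamma^2))$. Thus unlabeled data makes a margin $\gamma$ as valuable as sparsity $\gamma^{-2}$. The upper bound needs no mixture model, and it extends to arbitrary label noise and to margins that contain some of the data. The main tool is a local limit theorem for the projections of an arbitrary subgaussian vector.
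\end{abstract}

\section{Introduction}

Many semi-supervised algorithms assume that the classes are separated by a region of low density. Self-training is a basic example. A model that is trained on its own pseudo-labels is penalized for inputs near its decision boundary, so the unlabeled data pushes it towards a clustering with a large margin.

Oymak and Gulcu \cite{OG} formalized this view. They showed that minimizing the pseudo-label loss finds a clustering whose margin generalizes. They also bounded the number of labels by the complexity of a sublevel set of that loss \cite[Lemma 5.1, Theorem 5.3]{OG}. That complexity was left unevaluated, although it decides whether unlabeled data helps at all. How many different clusterings with a margin can one distribution have? How many labels does it take to pick the right one?

Classical margin bounds do not answer these questions. They measure the margin against the length of the inputs. When every direction has variance of order one, that length is of order $\sqrt p$, and the bounds ask for $p/\gamma^2$ labels. Indeed, without unlabeled data, order $p$ labels are needed already for a mixture of two Gaussians with a fixed noise level \cite{LM}.

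\medskip
\noindent{\bf Contributions.} We show that for subgaussian data both questions are governed by
\begin{equation}\label{psi}
\Psi(p,\gamma)=\gamma^{-2}\log(1+p\gamma^2).
\end{equation}
This is of order $p$ when $\gamma\le p^{-1/2}$. For larger margins it is of order $k\log(1+p/k)$ with $k=\gamma^{-2}$, the familiar complexity of $k$-sparse vectors.

$\bullet$ {\bf The Number of Clusterings:} The sublevel sets of the clustering loss have metric entropy $O(\Psi)$ under every subgaussian distribution (Theorems \ref{thm score} and \ref{thm count}). The order is optimal jointly in $p$ and $\gamma$.

$\bullet$ {\bf A Local Limit Theorem:} Any finite set of directions can be reweighted, at a small cost in entropy, so that the projections of a typical input look Gaussian on all intervals of length at least $\gamma$ (Theorem \ref{thm llt}). The input distribution may be discrete and have arbitrary dependence between coordinates.

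$\bullet$ {\bf Optimal Label Complexity:} A semi-supervised learner needs $O(\Psi)$ labels and $O(p/\gamma^2)$ unlabeled samples, and no learner can use fewer labels in order (Theorems \ref{thm learn} and \ref{thm minimax}). These results are statistical. We do not claim that the learner is computationally efficient.

\subsection{Prior Art}

Balcan and Blum \cite{BB} proposed to cover the hypotheses that are compatible with the unlabeled data, and to spend labels only on the cover. Our learner follows their scheme, and our contribution is the size of the cover. Ben-David, Lu and P\'al \cite{BLP} showed that, without a link between inputs and labels, the gain from unlabeled data can be only a constant factor. Guarantees for self-training itself are known for mixture models \cite{OG,FZCG} and under expansion assumptions \cite{WSCM}.

Low-density separators were studied as an unsupervised problem in \cite{BLPS}. Karnin et al.~\cite{KLLSW} find a maximum margin hyperplane in time exponential in the squared ratio of radius to margin, which is $p/\gamma^2$ in our scaling. Cao and Vempala \cite{CV} recover a halfspace without labels when the data is an affine image of a symmetric log-concave product distribution with a slab removed. We know of no published bound for general subgaussian data that improves on the $O(p)$ given by VC theory. A relative of our counting theorems is the reverse Minkowski theorem \cite{RS}. It bounds the number of vectors of length at most $R\ge1$ in a stable lattice by $\exp(O(R^2\log^2p))$.

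Gaussian limits for projections onto uniformly random directions go back to Sudakov and to Diaconis and Freedman \cite{DF}. Our directions come from an arbitrary set. We rely on van Handel's convex-order comparison theorem \cite{vH} and on the log-concave martingale coupling of Hua, Song and Tudose \cite{HST}. That coupling has also been used to study moment tensors \cite{CS}, and we combine it with the F\"ollmer martingale as used in \cite{EM}. Reweighting against an entropy potential is familiar from sum-of-squares rounding \cite{BKS}. Two further ideas come from quantum information. One is that bounded quadratic forms carry only logarithmic information about a unit vector \cite{Aar}. The other is the weighted bound on the trace norm used in privacy amplification \cite{Ren}.

\section{Problem setup}

We write $|\cdot|$ for the Euclidean norm and for the length of an interval. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The standard normal tail is $Q(\cdot)$, entropy is $H(\cdot)$, and $\sgn(0)=1$. The letters $c,C,C_0,C_1$ denote positive absolute constants. Throughout, $G\sim\Nn(0,I_p)$, and $x\cx G$ means that $\E f(x)\le\E f(G)$ for every convex $f$.

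The learner sees $n$ i.i.d.~copies of $(x,y)\in\R^p\times\{-1,1\}$ and $u$ further independent copies of $x$. A unit vector $w$ has \emph{score} $w^Tx$ and error $\err(w)=\Pro(\sgn(w^Tx)\neq y)$.

\begin{definition}[Subgaussian data]
The input $x$ is subgaussian if $\Pro(|\theta^Tx|>t)\le2e^{-t^2/2}$ for all unit vectors $\theta$ and all $t\geq0$.
\end{definition}

The input need not be centered or isotropic. An intercept can be included by appending a constant coordinate and rescaling. The clustering error of \cite{OG} and the disagreement of two classifiers are
\[
\Ec_\gamma(w)=\Pro(|w^Tx|\le\gamma),\qquad d(w,w')=\Pro\big(\sgn(w^Tx)\neq\sgn(w'^Tx)\big).
\]
We always take $0<\gamma\le1$, and we say that $w$ has margin $\gamma$ if $\Ec_\gamma(w)=0$.

\section{Counting the Clusterings of Subgaussian Data}\label{sec count}

Our first result counts predictors whose scores are separated.

\begin{theorem}[Number of scores with a margin]\label{thm score}
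For each $\eps>0$ there are $h_\eps,C_\eps>0$ such that the following holds for all $p$, $\gamma$ and subgaussian $x\in\R^p$. Let $W$ be a set of unit vectors with
\[
\Ec_\gamma(w)\le h_\eps\gamma\quad\text{for all }w\in W,\qquad \E(w^Tx-w'^Tx)^2\ge\eps\quad\text{for all distinct }w,w'\in W.
\]
Then $\log|W|\le C_\eps\Psi(p,\gamma)$.
\end{theorem}

For classification we need to count sign patterns, and two scores that are close can still have different signs where both are small. We therefore introduce a second scale $r\in(0,1]$ and define the \emph{clustering cost}
\begin{equation}\label{cost}
\Cc(w)=\frac{\Ec_\gamma(w)}{\gamma}+\Ec_r(w).
\end{equation}
The first term measures the density of the data at the decision boundary. The second is small when the score is not concentrated near zero. One should think of $r$ as a small constant, while $\gamma$ may tend to zero with $p$.

\begin{theorem}[Number of clusterings]\label{thm count}
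Let $x$ be subgaussian, $\gamma,r,\eps\in(0,1]$ and $h\ge0$. Let $W$ be a set of unit vectors with $\Cc(w)\le h$ for all $w\in W$, and $d(w,w')>C_0h+\eps$ for all distinct $w,w'\in W$. Then
\[
\log|W|\le Cr^{-18}\eps^{-24}\,\Psi(p,\gamma).
\]
\end{theorem}

We have not optimized the powers of $r$ and $\eps$. The factor $\Psi$ is optimal in both theorems. To see this, let $x$ be uniform on $\{-1,1\}^p$. For odd $k$, the majority vote of any $k$ coordinates keeps distance $k^{-1/2}$ from the data, and the number of well-separated votes is $(p/k)^{\Omega(k)}$ (Lemma \ref{lem cube}). No subgaussian distribution has substantially more clusterings than the cube.

The choice $r=\gamma$ makes the second term of \eqref{cost} redundant and gives the bound $C\gamma^{-20}\eps^{-24}\log(1+p)$. Some dependence on $r$ is unavoidable. The uniform distribution on $\{\sqrt{\log p}\,e_i:i\le p\}$ is subgaussian, and every $w\in\{\pm p^{-1/2}\}^p$ has margin $\gamma=\frac12\sqrt{\log p/p}$. This gives $e^{cp}$ well-separated clusterings, although $\Psi(p,\gamma)=o(p)$.

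\subsection{A Local Limit Theorem}

Both bounds come from one statement about distributions $\nu$ over directions. Let $m$ and $\Sigma$ be the mean and covariance of $\nu$. For a fixed input $x$ and $w\sim\nu$, the score $w^Tx$ has mean and variance
\[
a(x)=m^Tx,\qquad s(x)=x^T\Sigma x.
\]
Let $\nu_x$ be the law of this score, and let $\Nn_x=\Nn(a(x),s(x))$.

\begin{theorem}[Local limit theorem]\label{thm llt}
Let $W$ be a nonempty finite set of unit vectors in $\R^p$ and let $\gamma,\sigma,\zeta\in(0,1]$. There is a distribution $\nu$ on $W$ with
\begin{equation}\label{deficit}
H(\nu)\ge\log|W|-C\sigma^{-18}\zeta^{-10}\gamma^{-2}\log(2+p\gamma^2)
\end{equation}
that has the following property. For every random vector $x\cx G$ we have $\Pro(s(x)>2)\le\zeta$, and there is a function $\delta\ge0$ with $\E\delta(x)\le\zeta$ such that
\begin{equation}\label{local}
|\nu_x(I)-\Nn_x(I)|\le\delta(x)\,|I|
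\end{equation}
whenever $s(x)\ge\sigma^2$ and $I$ is a bounded interval with $|I|\ge\gamma$.
\end{theorem}

The counting theorems follow because a Gaussian cannot put substantial mass on both sides of zero while avoiding $[-\gamma,\gamma]$. If the directions in $W$ have a margin, then $\nu$ must concentrate on one clustering, and \eqref{deficit} bounds $|W|$.

The proof has three steps. First, we write $e^{i\xi^Tx}$ as a conditional average of Gaussian waves $e^{i\xi^TG}$, each multiplied by the exponential of a bounded quadratic form in $\xi$. Second, we choose $\nu$ so that all bounded linear and quadratic forms in $w$ concentrate. The difficulty is that, at frequency $1/\gamma$, the multipliers have size $\exp(\Theta(\gamma^{-2}))$ and are correlated with $G$. Bounding the resulting error in absolute value would cost entropy exponential in $\gamma^{-2}$. The third step preserves the cancellation. We express the multiplier as a bounded operator on tensors of degree $O(\gamma^{-2})$ and control all such operators at once through a trace norm. The logarithm of the dimension of this tensor space is the source of $\Psi$.

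\section{Statistical Consequences: The Number of Labels}\label{sec learn}

\subsection{Learning with Few Labels}

Let $\hat\Cc$ and $\hat d$ be the empirical versions of $\Cc$ and $d$ on the unlabeled sample. Given a tolerance $\eps_0$, the learner has two steps.

$\bullet$ {\bf Step 1: List the clusterings.} For each $h\in\{\eps_0,2\eps_0,\dots,\lceil1/\eps_0\rceil\eps_0\}$, choose a maximal set $W_h$ of unit vectors with $\hat\Cc\le h$ whose pairwise distances satisfy $\hat d>C_0(h+\eps_0)+2\eps_0$.

$\bullet$ {\bf Step 2: Select with labels.} Return the $\hat w\in\bigcup_hW_h$ with the fewest mistakes on the labeled sample. If the list is empty, return any unit vector.

\begin{theorem}[Semi-supervised learning bound]\label{thm learn}
Let $x$ be subgaussian and let the law of $y$ given $x$ be arbitrary. Fix $\gamma,r,\eps\in(0,1]$ and $t\ge1$, and set $\eps_0=\eps/(3C_0+5)$. Suppose that
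\[
n\ge C\eps^{-2}\big(r^{-18}\eps^{-24}\Psi(p,\gamma)+t\big),\qquad u\ge C\,\frac{p+t}{\gamma^2\eps^2}.
\]
Then, with probability at least $1-e^{-t}$,
\[
\err(\hat w)\le\inf_{|w|=1}\big[\err(w)+C_0\,\Cc(w)\big]+\eps.
\]
\end{theorem}

Unlike \cite[Theorem 5.3]{OG}, this bound does not go through the Rademacher complexity of the sublevel set. Even for a well-separated Gaussian mixture, that set contains a spherical cap of constant radius, so its Rademacher complexity is of order $\sqrt{p/n}$. The vectors in such a cap define nearly the same classifier, and Step 1 keeps only a representative.

\subsection{Matching Lower Bounds}

Let $\mathcal P(p,\gamma,K)$ consist of the distributions in which $x$ is subgaussian and $y=\sgn(w_\star^Tx)$, where the unit vector $w_\star$ has margin $\gamma$ and satisfies $\Ec_t(w_\star)\le Kt$ for all $t>0$. The last condition holds, for instance, if the score has density at most $K/2$. Let $n^\star$ be the least number of labels with which some learner, given enough unlabeled data, reaches error at most $\eps$ with probability at least $3/4$ on every distribution in this class.

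\begin{theorem}[Optimal label complexity]\label{thm minimax}
Fix $K\ge2$ and $0<\eps<1/8$. For all $p\ge16$ and $0<\gamma<1$,
\[
c\,\gamma^{-2}\log(1+p\gamma^2)\le n^\star\le C_{K,\eps}\,\gamma^{-2}\log(1+p\gamma^2).
\]
The lower bound holds even if the learner knows the law of $x$ and may output any classifier.
\end{theorem}

When some data lies inside the margin, Theorem \ref{thm learn} pays an excess error proportional to the density at the boundary. This term cannot be avoided with $o(p)$ labels.

\begin{lemma}[The density term is necessary]\label{lem dens}
Let $p\ge2$, $h\in(0,1)$ and $\gamma,r\le1/2$. There are a subgaussian $x$ and a random unit vector $w_\star$ with $\Cc(w_\star)\le2h$ such that the following holds for $y=\sgn(w_\star^Tx)$. Every learner that knows the law of $x$ and sees $n\le(p-1)/4$ labeled samples has expected error at least $h/8$.
\end{lemma}

\section{Conclusions}

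We determined the worst-case size of the sublevel sets that control semi-supervised learning with a margin. For subgaussian data and fixed accuracy, their entropy is of order $\gamma^{-2}\log(1+p\gamma^2)$, and so is the minimax number of labels for anti-concentrated targets. Three questions remain open here. The first is the optimal dependence on $r$ and $\eps$. The second is whether the optimal number of labels can be reached in time $p^{O(1/\gamma^2)}$, ideally by an iterative pseudo-labeling method. The third is the corresponding count for heavier tails and for nonlinear models.

{\small
\begin{thebibliography}{99}
\bibitem{Aar} S.~Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A}, 2007.
\bibitem{BB} M.-F.~Balcan and A.~Blum. A discriminative model for semi-supervised learning. \emph{J. ACM}, 2010.
\bibitem{BKS} B.~Barak, J.~Kelner and D.~Steurer. Rounding sum-of-squares relaxations. arXiv:1312.6652.
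\bibitem{BLP} S.~Ben-David, T.~Lu and D.~P\'al. Does unlabeled data provably help? \emph{COLT}, 2008.
\bibitem{BLPS} S.~Ben-David, T.~Lu, D.~P\'al and M.~Sot\'akov\'a. Learning low-density separators. arXiv:0805.2891.
\bibitem{CV} X.~Cao and S.~Vempala. Contrastive moments: unsupervised halfspace learning in polynomial time. arXiv:2311.01435.
\bibitem{CS} J.~Chen and D.~Sanz-Alonso. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084.
\bibitem{DF} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 1984.
\bibitem{EM} R.~Eldan and D.~Mikulincer. Stability of the Shannon--Stam inequality via the F\"ollmer process. \emph{Probab. Theory Related Fields}, 2020.
\bibitem{FZCG} S.~Frei, D.~Zou, Z.~Chen and Q.~Gu. Self-training converts weak learners to strong learners in mixture models. \emph{AISTATS}, 2022.
\bibitem{Hau} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 1995.
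\bibitem{HST} D.~M.~Hua, A.~Song and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.
\bibitem{KLLSW} Z.~Karnin, E.~Liberty, S.~Lovett, R.~Schwartz and O.~Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.
\bibitem{LM} M.~Lelarge and L.~Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. \emph{CAMSAP}, 2019.
\bibitem{Lin} G.~Lindblad. Completely positive maps and entropy inequalities. \emph{Comm. Math. Phys.}, 1975.
\bibitem{OG} S.~Oymak and T.~C.~Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.
\bibitem{RS} O.~Regev and N.~Stephens-Davidowitz. A reverse Minkowski theorem. \emph{Ann. of Math.}, 2024.
\bibitem{Ren} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.
\bibitem{Vaa} J.~Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.}, 1985.
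\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
\bibitem{WSCM} C.~Wei, K.~Shen, Y.~Chen and T.~Ma. Theoretical analysis of self-training with deep networks on unlabeled data. \emph{ICLR}, 2021.
\end{thebibliography}}

\appendix

\section{Proofs for Section \ref{sec count}}

Besides textbook facts, we use the following results.
\begin{itemize}
\item[(F1)] \cite[Theorem 1.1]{vH}. There is an absolute $c_\star\ge1$ such that $x/c_\star\cx G$ for every centered subgaussian $x$.
\item[(F2)] \cite[Proposition 3.3]{HST}. Suppose $x$ takes finitely many values $x_j$ and $x\cx(1-\eps)G$ for some $\eps\in(0,1)$. Then there is a coupling with $\E[G\mid x]=x$ in which $\pi_j(z)=\Pro(x=x_j\mid G=z)$ has the form $e^{b_j+\theta_j^Tz}/\sum_ke^{b_k+\theta_k^Tz}$. In particular, each $\pi_j$ is smooth, positive and log-concave.
\item[(F3)] \cite{Lin}. For positive semidefinite matrices $\rho,\rho'$ of trace one, $D(\rho'\|\rho)=\tr\rho'(\log\rho'-\log\rho)$ is at least the KL divergence between their diagonals in any orthonormal basis.
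\item[(F4)] Selberg's functions \cite{Vaa}. For a bounded interval $I$ and $T>0$, there are continuous integrable functions $\chi_-\le1_I\le\chi_+$ with $\int|\chi_\pm-1_I|=2\pi/T$ whose Fourier transforms $\int\chi_\pm(z)e^{-itz}dz$ vanish for $|t|>T$.
\end{itemize}

The next three lemmas correspond to the three steps described after Theorem \ref{thm llt}.

\begin{lemma}[Gaussian representation]\label{lem rep}
Let $x\cx G$. There is a coupling of $x$, $G$ and a random symmetric matrix $0\preceq S\preceq I$ with the following properties.
\begin{itemize}
\item[(a)] For every $\xi\in\R^p$, we have $e^{i\xi^Tx}=\E\big[e^{i\xi^TG+|\xi|^2/2}\,e^{-\xi^TS\xi/2}\mid x\big]$ almost surely.
\item[(b)] If $\Sigma\succeq0$, $\tr\Sigma\le1$, $\|\Sigma\|\le1/\beta$ and $0<\eta\le1$, then $\Pro(|\tr(S\Sigma)-x^T\Sigma x|>\eta)\le4e^{-\beta\eta^2/128}$.
\end{itemize}
\end{lemma}

\begin{proof}
First suppose that (F2) applies. Write $G=B_1$ for a Brownian motion $B$, and given the path draw $x=x_j$ with probability $\pi_j(B_1)$. Put $h_j(\tau,z)=\E\pi_j(z+\sqrt{1-\tau}\,G)$. Conditionally on $x=x_j$, the process $B$ solves $dB_\tau=\nabla\log h_j(\tau,B_\tau)d\tau+d\tilde B_\tau$, where $\tilde B$ is a Brownian motion. The martingale
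\[
Y_\tau=\E[G\mid x,(B_{\tau'})_{\tau'\le\tau}]=B_\tau+(1-\tau)\nabla\log h_j(\tau,B_\tau)
\]
runs from $Y_0=x$ to $Y_1=G$. By It\^o's formula, $dY_\tau=\Gamma_\tau d\tilde B_\tau$ with $\Gamma_\tau=I+(1-\tau)\nabla^2\log h_j(\tau,B_\tau)$. The matrix $(1-\tau)\Gamma_\tau$ is the conditional covariance of $G$, so $\Gamma_\tau\succeq0$. By Pr\'ekopa's theorem $h_j(\tau,\cdot)$ is log-concave, so $\Gamma_\tau\preceq I$.

Set $S=I-\int_0^1\Gamma_\tau^2d\tau$. The process $\exp(i\xi^TY_\tau+\frac12\int_0^\tau|\Gamma_{\tau'}\xi|^2d\tau')$ is a bounded martingale, which proves (a).

For (b), write $\tr(S\Sigma)-x^T\Sigma x=R-R'$, where $R'=G^T\Sigma G-\tr\Sigma$ and
\[
R=G^T\Sigma G-x^T\Sigma x-\tr((I-S)\Sigma)=2\int_0^1Y_\tau^T\Sigma\Gamma_\tau\,d\tilde B_\tau .
\]
The quadratic variation satisfies $\langle R\rangle\le4\int_0^1|\Sigma Y_\tau|^2d\tau$. Apply Cauchy--Schwarz with the exponential supermartingale of $2\lambda R$, and then Jensen's inequality in $\tau$ and in the conditional expectation that defines $Y_\tau$. For $|\lambda|\le\beta/6$ this gives
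\[
\E e^{\lambda R}\le\big(\E e^{2\lambda^2\langle R\rangle}\big)^{1/2}\le\big(\E e^{8\lambda^2|\Sigma G|^2}\big)^{1/2}\le e^{8\lambda^2\tr\Sigma^2}\le e^{8\lambda^2/\beta}.
\]
The chi-squared moment generating function gives the same bound for $R'$. Markov's inequality with $\lambda=\pm\beta\eta/32$ shows that each of $|R|$ and $|R'|$ exceeds $\eta/2$ with probability at most $2e^{-\beta\eta^2/128}$.

For general $x$, apply this construction to $x_k=(1-1/k)\E[x\mid\mathcal G_k]$, where the finite $\sigma$-fields $\mathcal G_k$ increase to $\sigma(x)$. The triples $(x_k,G,S_k)$ are tight, so we may take a subsequential weak limit. Identity (a), tested against bounded continuous functions of $x$, passes to the limit. So does (b), because its event is open.
\end{proof}

\begin{lemma}[Reweighting]\label{lem pin}
Let $W$ be a nonempty finite set of unit vectors, $l\ge1$ an integer and $\beta>0$. There is a distribution $\nu$ on $W$, with mean $m$ and $H(\nu)\ge\log|W|-\beta/2-2\log\binom{p+l}{l}$, such that
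\begin{equation}\label{conc}
\E_\nu e^{\theta^T(w-m)}\le e^{|\theta|^2/(2\beta)},\qquad \E_\nu e^{\lambda(w^TAw-\E_\nu w^TAw)}\le e^{\lambda^2/(2l)}
\end{equation}
for all $\theta\in\R^p$, all $\lambda\in\R$ and all symmetric $A$ with $\|A\|\le1$.
\end{lemma}

\begin{proof}
Let $\rho_\nu=\E_\nu(ww^T)^{\otimes l}$. This matrix is positive semidefinite, has trace one, and has rank at most $\binom{p+l}l$. Hence $H(\rho_\nu)=-\tr\rho_\nu\log\rho_\nu$ lies in $[0,\log\binom{p+l}l]$. Choose $\nu$ to maximize the continuous function
\[
J(\nu)=H(\nu)+\frac\beta2|\E_\nu w|^2-2H(\rho_\nu).
\]
Comparison with the uniform distribution gives the entropy bound.

Let $\nu'\ll\nu$ have mean $m'$. For small $|\tau|$, the distribution $\nu+\tau(\nu'-\nu)$ has the same support as $\nu$, and its matrix $\rho$ has the same range as $\rho_\nu$. So $J$ is differentiable along this line at $\tau=0$, and its derivative is zero. Subtracting this derivative from $J(\nu')-J(\nu)\le0$ gives
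\begin{equation}\label{sdpi}
\KL(\nu'\|\nu)\ge\frac\beta2|m'-m|^2+2D(\rho_{\nu'}\|\rho_\nu).
\end{equation}
The first bound in \eqref{conc} follows from the Gibbs formula $\log\E_\nu e^f=\max_{\nu'\ll\nu}[\E_{\nu'}f-\KL(\nu'\|\nu)]$.

For the second, diagonalize $A=\sum_i\alpha_ie_ie_i^T$ and set $\Lambda(\lambda)=\log\E_\nu e^{\lambda w^TAw}$. Given $w$, draw $i_1,\dots,i_l$ independently with probabilities $(e_i^Tw)^2$, and let $V=l^{-1}\sum_j\alpha_{i_j}$. Then $\E[V\mid w]=w^TAw$, and Hoeffding's lemma gives $\log\E_\nu e^{\lambda V}\le\Lambda(\lambda)+\lambda^2/(2l)$. When $w\sim\nu'$, the law of $(i_1,\dots,i_l)$ is the diagonal of $\rho_{\nu'}$ in the product basis. By the Gibbs formula, (F3) and \eqref{sdpi},
\[
\lambda\E_{\nu'}w^TAw\le D(\rho_{\nu'}\|\rho_\nu)+\log\E_\nu e^{\lambda V}\le\frac12\KL(\nu'\|\nu)+\Lambda(\lambda)+\frac{\lambda^2}{2l}.
\]
Doubling and maximizing over $\nu'$ yields $\Lambda(2\lambda)\le2\Lambda(\lambda)+\lambda^2/l$. Thus $g(\lambda)=\Lambda(\lambda)-\lambda^2/(2l)$ satisfies $g(2\lambda)\le2g(\lambda)$. Consequently $g(\lambda)\le2^jg(2^{-j}\lambda)\to\lambda\Lambda'(0)$ as $j\to\infty$, which is the claim.
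\end{proof}

\begin{lemma}[Cancellation in trace norm]\label{lem trace}
Let $v,v'$ be independent copies of a finitely supported vector with $|v|\le2$, independent of $G$. Let $\phi$ map $\R^p$ into the unit ball of $\R^M$. For $t\in\R$ set
\[
Z(v)=e^{itv^TG+t^2|v|^2/2}-1,\qquad X=\E_v\big[Z(v)\,\phi(v)\phi(v)^T\big].
\]
Then for every $\eta>0$,
\[
\E_G\|X\|_1^2\le2(e^{t^2\eta}-1)+2Me^{4t^2}\,\Pro(v^Tv'>\eta).
\]
\end{lemma}

\begin{proof}
Let $\rho=\E\phi(v)\phi(v)^T$ and $\omega=\rho+I/M$, so that $\tr\omega\le2$. H\"older's inequality for Schatten norms, with exponents $4,2,4$, gives
\[
\|X\|_1^2\le(\tr\omega)\,\|\omega^{-1/4}X\omega^{-1/4}\|_F^2\le2\,\E_{v,v'}\big[Z(v)\overline{Z(v')}\,\mathcal K(v,v')\big],
\]
where $\mathcal K(v,v')=(\phi(v)^T\omega^{-1/2}\phi(v'))^2$. We have $0\le\mathcal K\le M$ and $\E\mathcal K=\tr(\rho^2\omega^{-1})\le1$. A Gaussian integral gives $\E_GZ(v)\overline{Z(v')}=e^{t^2v^Tv'}-1$. Now use $\E\mathcal K\le1$ on the event $v^Tv'\le\eta$, and $\mathcal K\le M$ on its complement.
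\end{proof}

Note that the dimension $M$ multiplies only the probability of a large overlap. This is why concentration at level $\beta\approx\log M$ will suffice.

\subsection{Proof of Theorem \ref{thm llt}}

\begin{proof}
{\bf Parameters.} For a large absolute constant $C_1$, set
\[
T=\frac8{\gamma\sigma\zeta},\quad\eta=\frac{\sigma^4\zeta^2}{100},\quad l=\Big\lceil\frac{C_1T^2}{\eta^2}\Big\rceil,\quad M=\binom{p+8l}{8l},\quad\beta=\frac{8(l+\log M)}{\eta^2}.
\]
Then $6\eta\le\sigma^2$, $\eta\ge T^{-4}\ge e^{-T^2}$ and $\beta\ge l\ge\gamma^{-2}$. Take $\nu$ from Lemma \ref{lem pin}. Since $\log M\le Cl\log(2+p\gamma^2)$, we have
\[
\log|W|-H(\nu)\le\beta\le C\eta^{-4}T^2\log(2+p\gamma^2),
\]
which is \eqref{deficit}.

Let $(x,G,S)$ be as in Lemma \ref{lem rep}, let $w\sim\nu$ be independent of it, and put $v=w-m$. We have $|v|\le2$ and $\tr\Sigma\le1$, and \eqref{conc} gives $\|\Sigma\|\le1/\beta$. Since $\tr(S\Sigma)\le1$, Lemma \ref{lem rep}(b) gives $\Pro(s(x)>2)\le\zeta$.

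\medskip\noindent{\bf A rare event.} Given $(x,G,S,v)$, draw independent Poisson variables $N$ and $N'$ with means $l\,v^TSv$ and $l\,v^T(I-S)v$. Define
\[
\mathcal B=\{|v^TSv-s(x)|>\eta\}\cup\{N<l(v^TSv-\eta)\}\cup\{N+N'>8l\}.
\]
To bound the first event, decompose
\[
v^TSv-s(x)=(w^TSw-\E_\nu w^TSw)-2m^TSv+(\tr(S\Sigma)-s(x)).
\]
Apply \eqref{conc} conditionally on $S$ to the first two terms, and Lemma \ref{lem rep}(b) to the third. Each exceeds $\eta/3$ in absolute value with probability at most $4e^{-cl\eta^2}$. Both $N$ and $N+N'$ are conditionally Poisson with mean at most $4l$. Chernoff bounds therefore give probabilities at most $e^{-l\eta^2/8}$ and $e^{-l}$ for the other two events. For $C_1$ large,
\begin{equation}\label{rare}
\Pro(\mathcal B)\le\eta e^{-3T^2}.
\end{equation}

\medskip\noindent{\bf Characteristic functions.} Fix $|t|\le T$ and put $\lambda=t^2/2\le l$. Let $\mathcal A=\{s(x)\ge\sigma^2\}$, and let $Z$ be as in Lemma \ref{lem trace}. By Lemma \ref{lem rep}(a),
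\begin{equation}\label{split}
\Delta_t(x):=\E_\nu e^{itv^Tx}-e^{-\lambda s(x)}=\E\big[e^{-\lambda v^TSv}-e^{-\lambda s(x)}\mid x\big]+\E\big[Z(v)e^{-\lambda v^TSv}\mid x\big].
\end{equation}
On $\mathcal A\setminus\mathcal B$ the first integrand is at most $\lambda\eta e^{-\lambda(\sigma^2-\eta)}$ in absolute value, and it is always at most $1$. Its contribution to $\E[1_{\mathcal A}|\Delta_t|]$ is therefore at most
\begin{equation}\label{first}
\lambda\eta e^{-\lambda(\sigma^2-\eta)}+\eta e^{-T^2}.
\end{equation}

For the second term, the Poisson generating function gives $e^{-\lambda v^TSv}=\E_N(1-\lambda/l)^N$. We truncate this identity by setting
\[
f(k)=(1-\lambda/l)^k\,1\{k\ge l(\sigma^2-2\eta)\},\qquad F_S(v)=\E_{N,N'}\big[f(N)\,1\{N+N'\le8l\}\big].
\]
Neither truncation is active on $\mathcal A\setminus\mathcal B$. Since $|Z|\le2e^{2T^2}$, \eqref{rare} gives
\begin{equation}\label{trunc}
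\E\big[1_{\mathcal A}\,|Z(v)|\,|e^{-\lambda v^TSv}-F_S(v)|\big]\le2\eta e^{-T^2}.
\end{equation}

We next write $F_S$ as a quadratic form. Define
\[
\phi(v)=e^{-l|v|^2/2}\bigoplus_{j=0}^{8l}\frac{l^{j/2}}{\sqrt{j!}}\,v^{\otimes j},\qquad O_S=\bigoplus_{j=0}^{8l}\ \sum_{U\subseteq\{1,\dots,j\}}f(|U|)\bigotimes_{i=1}^jS_{U,i},
\]
where $S_{U,i}=S$ for $i\in U$ and $S_{U,i}=I-S$ otherwise. Expanding the Poisson probabilities shows that $F_S(v)=\phi(v)^TO_S\phi(v)$. The vectors $\phi(v)$ have norm at most one and lie in the space of symmetric tensors of degree at most $8l$, which has dimension $M$. For each $j$, the matrices $\bigotimes_iS_{U,i}$ are positive semidefinite and sum to the identity. Hence, for every value of $S$,
\[
\|O_S\|\le\max f\le e^{-\lambda(\sigma^2-2\eta)}.
\]
With $X$ as in Lemma \ref{lem trace}, it follows that
\begin{equation}\label{dual}
|\E_\nu Z(v)F_S(v)|=|\tr(O_SX)|\le e^{-\lambda(\sigma^2-2\eta)}\|X\|_1.
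\end{equation}
The right side depends only on $G$, so the correlation between $S$ and $G$ no longer matters. By \eqref{conc}, $\Pro(v^Tv'>\eta)\le e^{-\beta\eta^2/8}=e^{-l}/M$. Lemma \ref{lem trace} then gives
\begin{equation}\label{X}
\E\|X\|_1\le\big(2t^2\eta e^{t^2\eta}+2e^{4T^2-l}\big)^{1/2}\le\sqrt{2\eta}\,|t|e^{t^2\eta/2}+\eta e^{-T^2}.
\end{equation}
Combine \eqref{split}--\eqref{X}, using $\lambda\eta\le\sqrt\eta\,|t|e^{t^2\eta}$ and $3\eta\le\sigma^2/2$. We obtain
\[
\E[1_{\mathcal A}|\Delta_t(x)|]\le3\sqrt\eta\,|t|e^{-t^2\sigma^2/4}+4\eta e^{-T^2}\qquad\text{for all }|t|\le T.
\]
Integrating, $\Delta(x)=\int_{-T}^T|\Delta_t(x)|dt$ satisfies $\E[1_{\mathcal A}\Delta]\le15\sqrt\eta/\sigma^2=3\zeta/2$.

\medskip\noindent{\bf Intervals.} Let $s(x)\ge\sigma^2$ and $|I|\ge\gamma$, and take $\chi_\pm$ from (F4). We have $\int|\chi_\pm|\le|I|+2\pi/T\le2|I|$, so Fourier inversion gives
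\[
\Big|\int\chi_\pm\,d\nu_x-\int\chi_\pm\,d\Nn_x\Big|\le\frac{|I|\,\Delta(x)}\pi.
\]
The density of $\Nn_x$ is at most $1/(\sqrt{2\pi}\sigma)$. Hence $|\int\chi_\pm d\Nn_x-\Nn_x(I)|\le\sqrt{2\pi}/(T\sigma)\le|I|\zeta/2$. This proves \eqref{local} with $\delta=1_{\mathcal A}(\Delta/\pi+\zeta/2)$, and $\E\delta\le\zeta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm score}}\label{app score}

We begin with three reductions that apply to both counting theorems.

First, we may assume that $W$ is finite and $p\gamma^2\ge1$. If $p\gamma^2<1$, then $\Psi\ge p\log2$. In that case Theorem \ref{thm score} follows from a volume bound on the sphere, because $\E(\theta^Tx)^2\le4|\theta|^2$. Theorem \ref{thm count} follows from the packing bound $\log|W|\le Cp\log(2/\eps)$ for halfspaces \cite{Hau}.

Second, we may assume that $x\cx G$. Multiply $x$ by an independent random sign. This centers it, preserves $\Ec_t$ and all second moments, and reduces $d$ by at most a factor of two. Then divide $x$, $\gamma$ and $r$ by $c_\star$ and apply (F1). The hypotheses change only by absolute factors. The quantity $\gamma^{-2}\log(2+p\gamma^2)$ at the new margin is at most $C\Psi$ at the old one.

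Third, it suffices to show that the distribution $\nu$ of Theorem \ref{thm llt} has an atom of mass at least $1/2$. Then $H(\nu)\le\log2+\frac12\log|W|$, and \eqref{deficit} gives
\begin{equation}\label{atom}
\log|W|\le C\sigma^{-18}\zeta^{-10}\Psi.
\end{equation}

\begin{proof}
Assume $\eps\le1$, and put $\sigma^2=\eps/8$ and $q=\eps^2/192$. Let $\kappa\in(0,1]$ be a lower bound for the density of $\Nn(a,s)$ on $[-1,1]$, uniform over $a^2\le4/q$ and $\sigma^2\le s\le2$. It depends only on $\eps$. Take $\zeta=h_\eps=\kappa q/4$.

Suppose that all atoms of $\nu$ have mass below $1/2$. Two independent draws $w,w'$ then differ with probability at least $1/2$, so $\E s(x)=\frac12\E(w^Tx-w'^Tx)^2\ge\eps/4$. Convex domination gives $\E s(x)^2\le3$ and $\E a(x)^2\le1$. By the Paley--Zygmund inequality, $\Pro(s(x)\ge\sigma^2)\ge q$. Hence the event $\{\sigma^2\le s(x)\le2,\ a(x)^2\le4/q\}$ has probability at least $q/2$. Applying \eqref{local} to $[-\gamma,\gamma]$ on this event gives
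\[
\E_\nu\Ec_\gamma(w)\ge2\gamma(\kappa q/2-\zeta)=2h_\eps\gamma.
\]
This contradicts the hypothesis, so \eqref{atom} holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm count}}

\begin{proof}
Make the reductions of Section \ref{app score} and apply Theorem \ref{thm llt} with $\sigma=r\sqrt\eps$ and $\zeta=\eps^{3/2}$. We claim that
\begin{equation}\label{near}
\E_\nu\,d(w,m)\le3h+12\eps.
\end{equation}
We split according to $s=s(x)$. The region $s>2$ contributes at most $\zeta\le\eps$.

Suppose $s<\sigma^2$. If $w^Tx$ and $a=a(x)$ have different signs, then $|w^Tx|\le r$ or $|w^Tx-a|>r$. By Chebyshev's inequality, this region contributes at most $\E_\nu\Ec_r(w)+\eps$.

Suppose $\sigma^2\le s\le2$, and put $R=\eps^{-1/2}$ and $z=|a|/\sqrt s$. If $a\ge0$, apply \eqref{local} to the open interval $(\max(0,a-R),a+R)$. If $a<0$, use $(a-R,\min(0,a+R))$. Either interval has length between $R$ and $2R$, so
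\[
\nu\big(\sgn(w^Tx)\ne\sgn a\big)\le Q(z)+2\eps+2R\,\delta(x).
\]
The Gaussian hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. Therefore
\[
\Nn_x([-\gamma,\gamma])\ge Q(z)-Q(z+\gamma/\sqrt s)\ge Q(z)\big(1-e^{-\gamma/\sqrt\pi}\big)\ge\gamma Q(z)/3.
\]
A second use of \eqref{local} gives $Q(z)\le3\gamma^{-1}\nu_x([-\gamma,\gamma])+6\delta(x)$. Averaging over $x$, this region contributes at most $3\gamma^{-1}\E_\nu\Ec_\gamma(w)+10\eps$. This proves \eqref{near}.

By Markov's inequality, the set $\{w:d(w,m)\le6h+24\eps\}$ has $\nu$-mass at least $1/2$. If the points of $W$ are more than $12h+48\eps$ apart, this set contains just one point. Then \eqref{atom} gives $\log|W|\le Cr^{-18}\eps^{-24}\Psi$. Replacing $\eps$ by $\eps/96$ and undoing the reductions proves the theorem with $C_0=24c_\star$.
\end{proof}

\section{Proofs for Section \ref{sec learn}}

\subsection{Proof of Theorem \ref{thm learn}}

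\begin{proof}
Slabs and symmetric differences of halfspaces have VC dimension $O(p)$. So with probability at least $1-e^{-t}/2$, we have $|\hat\Cc-\Cc|\le\eps_0$ and $|\hat d-d|\le\eps_0$ uniformly. On this event, the members of $W_h$ satisfy $\Cc\le h+\eps_0$ and are more than $C_0(h+\eps_0)+\eps_0$ apart in $d$. By Theorem \ref{thm count}, the logarithm of the size of the whole list is at most $Cr^{-18}\eps^{-24}\Psi$. The list is independent of the labeled sample. By Hoeffding's inequality, with probability at least $1-e^{-t}/2$ all its empirical errors are within $\eps_0$ of the true errors.

Fix a unit vector $w$. If $\hat\Cc(w)>1$, then $C_0\Cc(w)+\eps\ge1$ and there is nothing to prove. Otherwise, choose a grid value $h$ with $\hat\Cc(w)\le h\le\Cc(w)+2\eps_0$. By maximality, some $w'\in W_h$ satisfies $d(w,w')\le C_0(h+\eps_0)+3\eps_0$. Hence
\[
\err(\hat w)\le\err(w')+2\eps_0\le\err(w)+C_0\Cc(w)+(3C_0+5)\eps_0.\qedhere
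\]
\end{proof}

\subsection{Proof of Theorem \ref{thm minimax}}

\begin{lemma}[Clusterings of the cube]\label{lem cube}
Let $p\ge16$, $0<\gamma<1$, and let $x$ be uniform on $\{-1,1\}^p$. There is a set $W$ of at least two unit vectors with $\log|W|\ge c\Psi(p,\gamma)$ and the following properties. Each $w\in W$ has margin $\gamma$ and satisfies $\Ec_t(w)\le2t$ for all $t>0$. Distinct members satisfy $|w-w'|\ge1$ and $d(w,w')\ge1/4$.
\end{lemma}

\begin{proof}
Let $k$ be the largest odd integer with $k<\gamma^{-2}$ and $k\le p/16$. Then $3k\ge\min(\gamma^{-2},p/16)$. Take $k$ disjoint blocks of $b=\lfloor p/k\rfloor\ge16$ coordinates, and consider the $b^k$ sets that contain one coordinate from each block. Each of them meets at most $2^kb^{k/2}$ of these sets in more than $k/2$ coordinates. A greedy choice therefore gives at least $(b/4)^{k/2}\ge b^{k/4}$ sets $A$ with pairwise intersections of size at most $k/2$. Let $W$ consist of the vectors $1_A/\sqrt k$. Then $\log|W|\ge\frac k4\log b\ge c\Psi$ and $|w-w'|\ge1$.

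The variable $\sqrt k\,w^Tx$ is an odd integer whose atoms have mass at most $k^{-1/2}$. This gives the margin and the bound $\Ec_t(w)\le2t$.

The Fourier coefficients of majority depend only on the degree and vanish in degree zero. In each positive degree, at most half of the subsets of $A$ lie in $A\cap A'$. By Parseval's identity, two of our classifiers have correlation at most $1/2$, so $d(w,w')\ge1/4$.
\end{proof}

\begin{proof}[Proof of the theorem]
For the upper bound, apply Theorem \ref{thm learn} with accuracy $\eps/2$, $t=2$ and $r=\eps/(2C_0K)$. Then $\err(w_\star)=0$ and $C_0\Cc(w_\star)\le\eps/2$.

For the lower bound, note that the cube is subgaussian by Hoeffding's inequality. Draw $w_\star$ uniformly from the set $W$ of Lemma \ref{lem cube}. Fix all inputs and the learner's randomness, which are independent of $w_\star$. The learner then has at most $2^n$ possible outputs. Each output has error below $1/8$ for at most one target. The success probability is thus at most $2^n/|W|$, which forces $n\ge\log_2(3|W|/4)\ge c\Psi$.
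\end{proof}

\subsection{Proof of Lemma \ref{lem dens}}

\begin{proof}
With probability $1-h$ let $x=\pm e_1$, with a uniform sign. With probability $h$ let $x=(0,g)$, where $g\sim\Nn(0,I_{p-1})$. This distribution is subgaussian. Let $w_\star=(1,v)/\sqrt2$, with $v$ uniform on the unit sphere of $\R^{p-1}$. For $t\le1/2$ we have $\Ec_t(w_\star)\le2ht/\sqrt\pi$, so $\Cc(w_\star)\le2h$.

Let $P$ be the projection onto the span of the Gaussian parts of the labeled inputs. Given the inputs, $v'=2Pv-v$ has the same law as $v$ and produces the same labels. Since $\E|Pv|^2\le1/4$, with probability at least $1/2$ we have $v^Tv'=2|Pv|^2-1\le0$. The two targets then disagree with probability at least $h/2$, so the learner's errors against them sum to at least $h/2$. Its expected error is therefore at least $h/8$.
\end{proof}

\end{document}
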